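\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\mI}{{\mathsf I}}
\newcommand{\mL}{{\mathsf L}}
\newcommand{\dif}{\,{\rm d}}
\newcommand{\tar}{{\rm tar}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Efficiency of Minimum Discrepancy Designs for Pilot Experiments with Many Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pilot experiment for a generalized linear model (GLM) must be planned before the link, the predictor and the coefficients are known. The discrepancy from a target distribution has been proposed as a model-free criterion for this purpose. We determine what minimizing it achieves when the number of factors $d$ is large. For kernel weight $\gamma$ and run size $n$ subexponential in $d$, there is a sharp threshold at $\log n=\tau_c\gamma d$, where $\tau_c=1/3$ for the uniform target and $\tau_c=4/\pi^2$ for the arcsine target. Above the threshold, the minimizers attain the L-efficiency of the target for every GLM on almost every small set of active factors. Below it, they follow a different distribution, which we find explicitly: the target with its center and its tails removed. With the unweighted kernel they collapse to a point. For exponential run sizes we obtain a variational limit law over an explicit range, and the exact exponential rate of the run size at which the discrepancy starts to fall. The latter result also identifies $e^{13/12}/2$ as the exact base in the curse of dimensionality for the $L_2$ star discrepancy.
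\end{abstract}

\section{Introduction}\label{sec:intro}

Experiments with binary or count responses are usually analyzed by generalized linear models (GLMs). Let $\vx\in\Omega=[-1,1]^d$ collect the levels of $d$ factors. A model specification $M=(h,\vg,\vbeta)$ consists of a link, a vector of basis functions and a coefficient vector, with $h(\E[Y(\vx)])=\vbeta^\top\vg(\vx)$. We identify a design $\xi$ with the empirical distribution of its runs $\vx_1,\ldots,\vx_n$, which need not be distinct. Its information matrix and L-efficiency are
\[
\mI(\xi;M)=\int w(\vx;M)\vg(\vx)\vg^\top(\vx)\dif\xi(\vx),\qquad
\eff_{\rm L}(\xi;M)=\frac{\inf_{\xi'}\tr[\mI^{-1}(\xi';M)\mL]}{\tr[\mI^{-1}(\xi;M)\mL]}.
\]
Here $w$ is the GLM weight, $\xi'$ ranges over probability measures, and $\mL$ is positive definite. The identity matrix gives A-efficiency, and a singular design has efficiency zero.

At the pilot stage $M$ is unknown. \citet{LD} therefore proposed to judge a pilot design by its discrepancy $D(\xi;F_\tar)$ from a uniform or arcsine target $F_\tar$. They proved that
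\begin{equation}\label{eq:LD}
\eff_{\rm L}(\xi;M)\ge[1-D(\xi;F_\tar)V_M]\eff_{\rm L}(F_\tar;M),
\end{equation}
where $V_M$ measures the roughness of the model; see \citet{HL} for linear models. The bound suggests making the discrepancy as small as possible, and algorithms for doing so are available \citep{FLWZ,LKH}. However, \eqref{eq:LD} says nothing until $D<1/V_M$. It leaves open how efficient a minimum discrepancy design is when there are many factors and a limited number of runs.

There have been warnings. \citet{Mat} noticed that a cluster of points at a corner can nearly minimize the $L_2$ star discrepancy in high dimension. \citet{ZFN} and \citet{CKOR} discuss the preference of the centered discrepancy for points near the center. Shrinkage also occurs under quantization criteria \citep{PZ}. Tractability theory shows that small discrepancy needs exponentially many points unless the kernel has small weights \citep{SW,NW}. For the $L_2$ star discrepancy, the bounds known to us place the base of this exponential between $9/8$ and $3/2$ \citep{NW}. The exact base is known for the periodic discrepancy, whose kernel is translation invariant \citep{DHP}. To our knowledge, neither the distribution of the minimizers in high dimension nor their efficiency has been determined.

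In this work we determine both. Theorem~\ref{thm:main} gives a sharp threshold for recovery of the target, and identifies the distribution that replaces the target below it. The theorem holds for global minimizers and, more generally, for every design that cannot be improved by moving one run. It yields the exact limiting L-efficiency for an arbitrary link, basis and coefficient vector on a fixed number of active factors. Theorem~\ref{thm:cutoff} gives the exact base of the exponential run size for a class of product kernels.

Section~\ref{sec:main} presents these results. Section~\ref{sec:examples} evaluates them in examples, and Section~\ref{sec:discussion} discusses their consequences and the cases left open. Three lemmas are proved in the Appendix.

\section{Minimum Discrepancy Design and Its L-Efficiency}\label{sec:main}

We first record what optimality implies for a single run. We then derive the limiting distribution and efficiency of optimal designs, and finally the run size needed for a small discrepancy.

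\subsection{Discrepancy and Exchange-Optimal Designs}

Write $\nu(f)=\int f\dif\nu$. Let $F_\tar=F^{\otimes d}$, where $F$ is symmetric and has a continuous density greater than $1/4$ on $(-1,1)$. The uniform and arcsine distributions both qualify. Let $X,X'$ be independent with law $F$, and put $G(t)=\Pr(|X|>t)$. For a weight $0<\gamma\le1$, consider the kernel \citep{Hic}
\[
K(\vx,\vz)=\prod_{j=1}^dk(x_j,z_j),\qquad k=1+\gamma B,\qquad B(x,z)=\tfrac12(|x|+|z|-|x-z|)\ge0.
\]
\citet{LD} use $\gamma=1$, and $\gamma=1/2$ gives the classical centered discrepancy.

The Hilbert space of $k$ has norm $\|f\|^2=f(0)^2+\gamma^{-1}\int_{-1}^1f'^2$, and norms of tensor products multiply. For a signed measure put $\|\nu\|^2=\iint K\dif\nu\dif\nu$. Then $|\nu(f)|\le\|\nu\|\|f\|$. Since $K\ge0$, the norm is monotone on nonnegative measures. Define
\[
m(x)=\int k(x,z)\dif F(z)=1+\frac\gamma2\int_0^{|x|}G,\qquad m(\vx)=\prod_jm(x_j),\qquad\kappa=F(m).
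\]
The discrepancy is $D=\|\xi-F_\tar\|$, so that
\begin{equation}\label{eq:D}
D^2=\kappa^d-2\xi(m)+\|\xi\|^2.
\end{equation}
We call $\xi$ \emph{exchange-optimal} if $D$ cannot be lowered by moving one run to another point of $\Omega$. Every minimum discrepancy design is exchange-optimal.

Let $\Lambda=\gamma d$. Let $P_{\vx}$ be the empirical distribution of the $d$ coordinates of a run $\vx$, and put
\[
A(x)=\frac1\gamma\log m(x),\qquad C(x)=\frac1\gamma\log\frac{k(x,x)}{m(x)}.
\]
Thus $m(\vx)=e^{\Lambda P_{\vx}(A)}$ and $K(\vx,\vx)=m(\vx)e^{\Lambda P_{\vx}(C)}$. Fix $c>0$ with $C(x)\ge c|x|$. One may always take $c=1/4$, because $m\le1+\gamma|x|/2$ and $\log y\ge1-1/y$.

\begin{lem}\label{lem:run}
Let $\xi$ be exchange-optimal. For every run $\vx_i$ and every $\vy\in\Omega$,
\begin{gather}
P_{\vx_i}(C)\le\frac{\log(2n)}{\Lambda},\qquad \xi(K(\vx_i,\cdot))\le2m(\vx_i),\label{eq:run}\\
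m(\vx_i)\ge m(\vy)-\xi(K(\vy,\cdot))-\frac{K(\vy,\vy)}{2n}.\label{eq:move}
\end{gather}
Moreover,
\begin{equation}\label{eq:avg}
D^2\le\frac1{2n}\int K(\vx,\vx)\dif(\xi+F_\tar)(\vx).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:D}, the run $\vx_i$ maximizes
\[
\Phi_i(\vy)=m(\vy)-\frac1n\sum_{i'\ne i}K(\vy,\vx_{i'})-\frac{K(\vy,\vy)}{2n}.
\]
Since $K\ge0$, this gives \eqref{eq:move}. Since $K(\boldsymbol 0,\cdot)=1$, we have $\Phi_i(\vx_i)\ge\Phi_i(\boldsymbol 0)=1/(2n)>0$, which gives \eqref{eq:run}. Averaging $\Phi_i(\vx_i)\ge F_\tar(\Phi_i)$ over $i$ gives \eqref{eq:avg}.
\end{proof}

\subsection{A Sharp Threshold for Recovering the Target}

Let $d\to\infty$ and $n=n_d\to\infty$. Suppose that $\gamma=\gamma_d\in[1/d,1]$ is either fixed or tends to zero, and that
\[
\frac{\log n}{\gamma d}\to\tau\in[0,\infty].
\]
For a tuple $J$ of $s$ distinct factors, let $\xi_J$ be the projection of $\xi$ onto them. We say that the designs have \emph{limit law} $Q$ if, for every $s$ and every continuous $f$ on $[-1,1]^s$, the average over $J$ of $|\xi_J(f)-Q^{\otimes s}(f)|$ tends to zero.

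For a Lipschitz function $\phi$ with $\phi(0)=0$, and a probability measure $Q$ on $[-1,1]$, define
\[
N(\phi)=\frac1\gamma\log\|e^{\gamma\phi}\|^2,\qquad S(Q)=\sup_\phi\,[2Q(\phi)-N(\phi)].
\]
The functional $S$ is convex and weakly lower semicontinuous. Up to scale it is the Sinkhorn negentropy of \citet{Fey}.

When $\gamma\to0$, the symbols $A,C,N,S$ denote the limiting forms
\[
A(x)=\frac12\int_0^{|x|}G,\quad C(x)=|x|-A(x),\quad N(\phi)=\int_{-1}^1\phi'^2,\quad S(Q)=\iint B\dif Q\dif Q,
\]
and we write $A_\gamma,C_\gamma,N_\gamma$ for the versions at the current weight. The differences $A_\gamma-A$, $C_\gamma-C$ and, for fixed $\phi$, $N_\gamma(\phi)-N(\phi)$ are $O(\gamma)$. In this case $F(C)$ equals
\[
\tau_c=\int_0^1G(1-G/2)=\tfrac12\E|X-X'|.
\]
Below the threshold, the limit law will solve the problem
\begin{equation}\label{eq:program}
\text{maximize }Q(A)\quad\text{subject to}\quad Q(C)\le\tau,\quad S(Q)\le Q(A).
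\end{equation}

\begin{thm}\label{thm:main}
Consider any sequence of exchange-optimal designs.
\begin{enumerate}
\item[(i)] If $\gamma\to0$ and $\tau>\tau_c$, the limit law is $F$.
\item[(ii)] If $\gamma\to0$ and $0<\tau<\tau_c$, the limit law is $F$ conditioned on $t_1\le|x|\le t_2$. The numbers $0<t_1<t_2<1$ are uniquely determined by
\begin{equation}\label{eq:t}
\int_0^1R^2=\int_0^1RG,\qquad\int_0^1R(1-G/2)=\tau,
\end{equation}
where $R(t)=\Pr(|X|>t\mid t_1\le|X|\le t_2)$.
\item[(iii)] Suppose that $\gamma$ is fixed and that $0<\tau<\infty$ satisfies
\begin{equation}\label{eq:cond}
\tau[A(1)-z]>\frac{\gamma z^2C(1)}8,\qquad\text{where } z=\frac1\gamma\log\Big(1+\frac{\gamma\tau}{2c}\Big).
\end{equation}
Then the limit law is the unique solution of \eqref{eq:program}, and it differs from $F$.
\item[(iv)] If $\tau=0$, the limit law is the point mass at $0$.
\end{enumerate}
\end{thm}

Condition \eqref{eq:cond} holds for all small $\tau$. For $\gamma=1$ and either target of \citet{LD}, it holds for $\tau\le0.21$ (Example~2). The proof of the theorem uses the next three lemmas.

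\begin{lem}\label{lem:indep}
The designs have limit law $Q$ if, for every $\psi$ with $\psi(0)=0$ and $|\psi'|\le1$, the function
\begin{equation}\label{eq:Z}
Z(\vx)=\frac1d\sum_{j=1}^d\sigma_j[\psi(x_j)-Q(\psi)]
\end{equation}
satisfies $\xi(|Z|)\to0$ uniformly over signs $\sigma_j=\pm1$.
\end{lem}

\begin{lem}\label{lem:S}
The supremum defining $S(Q)$ is attained at some $\phi_Q$, and the following hold.
\begin{enumerate}
\item[(a)] $N(\phi_Q+\theta\psi)=N(\phi_Q)+2\theta Q(\psi)+O(\theta^2)$ for Lipschitz $\psi$ with $\psi(0)=0$.
\item[(b)] $S((1-\eps)Q+\eps Q')\le S(Q)+2\eps(Q'-Q)(\phi_Q)+O(\eps^2)$ for every $Q'$.
\item[(c)] There are probability measures $\nu_d$ on $\Omega$ with $\|\nu_d\|^2\le e^{\Lambda(S(Q)+o(1))}$ such that, uniformly on their supports, $P_{\vy}(A)\to Q(A)$ and $P_{\vy}(C)\to Q(C)$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:program}
In cases (ii) and (iii), problem \eqref{eq:program} has a unique solution $Q_\tau$, and $Q_\tau\ne F$. In case (ii) it is the distribution described there. With $a=Q_\tau(A)$, the following hold.
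\begin{enumerate}
\item[(a)] $S(Q_\tau)=a$, and $\min\{Q(A),2Q(A)-S(Q)\}\le a$ whenever $Q(C)\le\tau$.
\item[(b)] Some $Q^\circ$ satisfies $Q^\circ(C)<\tau$ and $2Q^\circ(A)-S(Q^\circ)>a$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:run}, the mean absolute coordinate of every run is at most $4\log(2n)/\Lambda$. This proves (iv). We prove (ii) and (iii) together in Steps 1--4, where $\Lambda\to\infty$, and then (i) in Steps 5 and 6.

\medskip\noindent\emph{Step 1: an upper bound on $\|\xi\|$.}
For $\delta>0$, let $U(Q,\delta)$ be the weakly open set of distributions whose integrals of $A$ and $\phi_Q$ differ from those of $Q$ by less than $\delta$. Let $\nu$ be the restriction of $\xi$ to the runs with $P_{\vx}\in U(Q,\delta)$, and let $\mu$ be its mass. The function $e^{\Lambda P_{\vx}(\phi_Q)}$ has squared norm $e^{\Lambda(N(\phi_Q)+o(1))}$. Testing $\nu$ against it, and then using \eqref{eq:run}, gives
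\[
\mu^2e^{\Lambda(S(Q)-2\delta-o(1))}\le\|\nu\|^2\le2\nu(m)\le2\mu e^{\Lambda(Q(A)+\delta+o(1))}.
\]
Hence
\begin{equation}\label{eq:mass}
\mu\le\min\big\{1,\;e^{\Lambda(Q(A)-S(Q)+3\delta+o(1))}\big\}.
\end{equation}
If $Q(C)\le\tau$, Lemma~\ref{lem:program}(a) now gives $\nu(m)\le e^{\Lambda(a+4\delta+o(1))}$.

Finitely many such sets $U(Q,\delta)$ cover the compact set $\{Q:Q(C)\le\tau\}$. By \eqref{eq:run} and compactness, their union contains every $P_{\vx_i}$ for large $d$. Since $\delta$ is arbitrary,
\begin{equation}\label{eq:energy}
\|\xi\|^2\le2\xi(m)\le e^{\Lambda(a+o(1))}.
\end{equation}

\noindent\emph{Step 2: a lower bound for every run.}
Let $Q_\eps=(1-\eps)Q_\tau+\eps Q^\circ$. By Lemma~\ref{lem:program} and the convexity of $S$,
\[
Q_\eps(C)<\tau,\qquad Q_\eps(A)>\tfrac12[S(Q_\eps)+a].
\]
Integrate \eqref{eq:move} with respect to the measure $\nu_d$ that Lemma~\ref{lem:S}(c) provides for $Q_\eps$. The first term on the right is $e^{\Lambda(Q_\eps(A)+o(1))}$. By \eqref{eq:energy}, the second has size at most
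\[
\|\nu_d\|\|\xi\|\le e^{\Lambda(S(Q_\eps)+a+o(1))/2}.
\]
The third has size at most $e^{\Lambda(Q_\eps(A)+Q_\eps(C)-\tau+o(1))}$. The first term therefore dominates. Letting $\eps\to0$ after $d\to\infty$, we obtain
\begin{equation}\label{eq:every}
\min_iP_{\vx_i}(A)\ge a-o(1).
\end{equation}

\noindent\emph{Step 3: the coordinates of most runs follow $Q_\tau$.}
Let $U$ be an open neighborhood of $Q_\tau$, and let $\mathcal Q=\{Q:Q(C)\le\tau,\ Q(A)\ge a\}$. Since \eqref{eq:program} has a unique solution, every $Q\in\mathcal Q\setminus U$ has $Q(A)<S(Q)$. Cover this compact set by finitely many sets $U(Q,\delta)$ with $3\delta<S(Q)-Q(A)$.

By \eqref{eq:mass}, each of these sets accounts for a vanishing fraction of the runs. By \eqref{eq:run} and \eqref{eq:every}, together with $U$ they contain every $P_{\vx_i}$ for large $d$. Thus $\xi\{P_{\vx}\in U\}\to1$.

\medskip\noindent\emph{Step 4: independence of the factors.}
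Put $\phi=\phi_{Q_\tau}$, and define $Z$ by \eqref{eq:Z} with $Q=Q_\tau$. By Lemma~\ref{lem:S}(a) there is a constant $b$ such that, for small fixed $\theta>0$ and all signs,
\[
\big\|e^{\Lambda(P_{\vx}(\phi)+\theta Z)}\big\|^2\le e^{\Lambda(N(\phi)+b\theta^2+o(1))}.
\]
Test $\xi$ against this function, and use \eqref{eq:energy} and the identity $a+N(\phi)=2Q_\tau(\phi)$. For $\delta>0$ this gives
\[
\xi\{Z\ge\delta,\ P_{\vx}(\phi)\ge Q_\tau(\phi)-\theta^2\}\le e^{\Lambda(-\theta\delta+(1+b/2)\theta^2+o(1))},
\]
which tends to zero if $\theta$ is small. By Step~3, the condition on $P_{\vx}(\phi)$ excludes a vanishing fraction of the runs. The same argument applies to $-Z$. Since $|Z|\le2$, Lemma~\ref{lem:indep} proves (ii) and (iii).

\medskip\noindent\emph{Step 5: the relative discrepancy above the threshold.}
Now let $\gamma\to0$, and fix $\tau'\in(\tau_c,\tau)$. For large $d$ we have $1\le\Lambda\le(\log n)/\tau'$, and so $e^{O(\gamma\Lambda)}=n^{o(1)}$.

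We work in the complexified Hilbert space. Let $\chi(0)=0$ and $|\chi'|\le\theta\le1$. Since $m=1+\gamma A$ and $\int A'\chi'=F(\chi)$,
\[
\|me^{\gamma\chi}\|^2=1+\gamma\int|A'+\chi'|^2+O(\gamma^2)\le\kappa+2\gamma[\operatorname{Re}F(\chi)+\theta^2]+O(\gamma^2).
\]
For any $d$ such functions it follows that
\begin{equation}\label{eq:tilt}
\Big\|m(\vx)\exp\Big\{\gamma\sum_j[\chi_j(x_j)-F(\chi_j)]\Big\}\Big\|\le\kappa^{d/2}e^{\Lambda\theta^2}n^{o(1)}.
\end{equation}

By \eqref{eq:run}, $\|\xi\|^2\le2\xi(m)\le2\kappa^{d/2}\|\xi\|$, so $\|\xi\|\le2\kappa^{d/2}$. Also $e^{\Lambda P_{\vx}(C_\gamma)}/(2n)\le1$ at every run, so raising this ratio to the power $\theta$ can only increase it. Apply \eqref{eq:tilt} with $\chi_j=\theta C_\gamma$, noting that $|C_\gamma'|\le1$. We get
\[
\int\frac{K(\vx,\vx)}{2n}\dif\xi\le n^{-\theta}\,\xi\big(me^{\theta\Lambda P_{\vx}(C_\gamma)}\big)\le\kappa^dn^{-\theta+o(1)}e^{\Lambda(\theta\tau_c+\theta^2)}.
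\]
Furthermore, $\int K(\vx,\vx)\dif F_\tar=(\kappa+\gamma\tau_c)^d\le\kappa^de^{\Lambda\tau_c}$. Choose $0<\theta<\min\{1,\tau'-\tau_c\}$. Then \eqref{eq:avg} shows that, for some $\zeta>0$ and all large $d$,
\begin{equation}\label{eq:relative}
D\le\kappa^{d/2}n^{-3\zeta}.
\end{equation}

\noindent\emph{Step 6: recovery of the target.}
The right side of \eqref{eq:relative} can diverge. We therefore replace the constant function $1$ by a minorant of small norm. Put
\[
W=\sum_j[\log m(x_j)-F(\log m)],\qquad f=e^W\sum_{i=0}^r\frac{(-W)^i}{i!},
\]
with $r$ odd. Taylor's formula gives
\[
0\le1-f\le\frac{e^{|W|}|W|^{r+1}}{(r+1)!}\le2^{-r-1}e^{3|W|}.
\]
Under $F_\tar$, the variable $W$ is a sum of $d$ independent centered terms, each of range at most $\gamma$. Hoeffding's lemma thus gives $F_\tar(1-f)\le2^{-r}n^{o(1)}$.

Define $Z$ by \eqref{eq:Z} with $Q=F$. Since $F(\log m)=\log\kappa+O(\gamma^2)$, the function $e^W$ is $m$ times a constant of size $\kappa^{-d}n^{o(1)}$. For complex $|u|,|v|\le\theta\le1/2$, inequality \eqref{eq:tilt} gives
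\[
\|e^{W+uW+v\Lambda Z}\|\le\kappa^{-d/2}e^{4\Lambda\theta^2}n^{o(1)}.
\]
The function on the left is entire in $(u,v)$. Cauchy's estimates for its Taylor coefficients, together with $\Lambda\ge1$, yield
\[
\|f\|+\|fZ^2\|\le3(r+1)\theta^{-r-2}\kappa^{-d/2}e^{4\Lambda\theta^2}n^{o(1)}.
\]
Fix $\theta$ with $4\theta^2\le\zeta\tau'$, and take $r\sim\zeta\log n/\log(1/\theta)$. Then $F_\tar(1-f)\to0$, and \eqref{eq:relative} gives $D(\|f\|+\|fZ^2\|)\to0$. Since $f\le1$ and $Z^2\le4$,
\[
\xi(Z^2)\le\xi(fZ^2)+4\xi(1-f)\le F_\tar(Z^2)+4F_\tar(1-f)+o(1)\to0
\]
uniformly over the signs. Lemma~\ref{lem:indep} proves (i).
\end{proof}

If $\log n=o(d)$ and $\tau>0$, then $\gamma\to0$. Parts (i), (ii) and (iv) therefore cover all subexponential run sizes, apart from the boundary case $\tau=\tau_c$.

The mechanism behind the threshold is visible in \eqref{eq:D}. A run lowers $D^2$ by at most $2m(\vx)/n$, and its diagonal term raises $D^2$ by $K(\vx,\vx)/n^2$. When $\tau<\tau_c$, a typical point of the target costs more than it gains. Optimal designs then use smaller levels, and they avoid levels near zero because those contribute little to $m$.

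The limit law determines the efficiency.

\begin{cor}\label{cor:eff}
(a) Let $Q$ be the limit law in any case of Theorem~\ref{thm:main}. Let $M$ be any specification on $s$ factors with continuous $\vg$ and $w$ that admits a nonsingular design. Then the average over $J$ of
\[
|\eff_{\rm L}(\xi_J;M)-\eff_{\rm L}(Q^{\otimes s};M)|
\]
tends to zero. In case (iv), the limiting efficiency is zero for every model with at least two parameters.

(b) Let $M$ be a first-order GLM in all $d$ factors, with $0<w_-\le w\le w_+$. For all $n$ and $d$, every exchange-optimal design satisfies
\[
\eff_{\rm A}(\xi;M)\le\frac{w_+}{w_-}\cdot\frac{d+1}{d}\cdot\frac{\log(2n)}{c\gamma d}.
\]
\end{cor}

\begin{proof}
The entries of the information matrix are integrals of continuous functions. The efficiency is a continuous function on the compact set of information matrices. This proves (a).

For (b), let $v$ be the average of $x_{ij}^2$ over all runs and factors. By \eqref{eq:run}, $v\le\log(2n)/(c\gamma d)$. Since $(\mI^{-1})_{jj}\ge1/\mI_{jj}$, we have $\tr\mI^{-1}(\xi;M)\ge d/(w_+v)$. For the full two-level factorial the trace is at most $(d+1)/w_-$.
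\end{proof}

\subsection{Run Size Needed for a Small Discrepancy}

Under our kernel, the design with every run at the center has $D^2=\kappa^d-1$. We now ask how many runs are needed to improve on $\kappa^d$ by a constant factor.

In this subsection, $k$ is any fixed continuous nonnegative reproducing kernel on a compact interval, and $F$ is any distribution on that interval. The quantities $K$, $m=\int k(\cdot,z)\dif F(z)$, $\kappa$ and $D$ are defined from them as before. Let $n(\eps,d)$ be the least number of runs of a design with $D\le\eps\kappa^{d/2}$.

\begin{thm}\label{thm:cutoff}
Suppose that $k(x,x)=m(x)e^{\rho(x)}$, where $\rho$ is continuous and multiplication by $\rho$ is a bounded operator on the Hilbert space of $k$. Suppose also that $k(x_0,x_0)<\kappa$ for some $x_0$. Then, for every $\eps\in(0,1)$,
\[
\log n(\eps,d)=\lambda d+O(\sqrt d),\qquad\text{where }\lambda=\frac1\kappa\int\rho\,m\dif F.
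\]
\end{thm}

\begin{proof}
Write $T(\vx)=\sum_j\rho(x_j)$.

\emph{Lower bound.} The function $\theta\mapsto\|me^{-\theta(\rho-\lambda)}\|^2$ is smooth and grows at most exponentially. At zero it has value $\kappa$ and derivative
\[
-2\langle m,(\rho-\lambda)m\rangle=-2F((\rho-\lambda)m)=0.
\]
It is therefore at most $\kappa e^{b\theta^2}$ for some $b>0$ and all $\theta\ge0$.

Suppose that $\log(2n)\le\lambda d-t$ with $t>0$. A run with $T(\vx)\ge\log(2n)$ satisfies $2m(\vx)/n\le K(\vx,\vx)/n^2$. Let $\nu$ be the restriction of $\xi$ to the other runs. On those runs, $m\le f:=m\,(2ne^{-T})^\theta$. Since $K\ge0$,
\[
\kappa^d-D^2\le2\nu(m)-\|\nu\|^2\le2\|\nu\|\|f\|-\|\nu\|^2\le\|f\|^2\le\kappa^de^{-2\theta t+b\theta^2d}.
\]
The choice $\theta=t/(bd)$ gives $D^2\ge\kappa^d(1-e^{-t^2/(bd)})$ for every design. This exceeds $\eps^2\kappa^d$ when $t$ is a large multiple of $\sqrt d$.

\emph{Upper bound.} Draw $n$ independent points from $F_\tar$, and move those with $T>\log n$ to $(x_0,\ldots,x_0)$. Let $\nu$ be the law of a resulting point, and let $F_+$ be the restriction of $F_\tar$ to $\{T>\log n\}$. Since $K\ge0$,
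\[
\|\nu-F_\tar\|^2\le k(x_0,x_0)^d+\|F_+\|^2\le k(x_0,x_0)^d+F_+(m).
\]
Consequently,
\begin{align*}
\E D^2&\le\|\nu-F_\tar\|^2+\frac1n\int K(\vx,\vx)\dif\nu\\
&\le2k(x_0,x_0)^d+\int m\,\min\{1,e^T/n\}\dif F_\tar.
\end{align*}
Under the probability measure $\kappa^{-d}m\,F_\tar$, the variable $T$ is a sum of $d$ bounded independent terms, each of mean $\lambda$. If $\log n\ge\lambda d+t$, Chebyshev's inequality bounds the last integral by $\kappa^d[e^{-t/2}+O(d/t^2)]$. Hence $\E D^2\le\eps^2\kappa^d$ for large $d$ when $t$ is a large multiple of $\sqrt d$.
\end{proof}

The theorem applies to $k=1+\gamma B$, with $x_0=0$ and the Lipschitz function $\rho=\gamma C$. Independent sampling from the target has base $\kappa^{-1}\int k(x,x)\dif F$. By Jensen's inequality, the optimal base $e^\lambda$ is strictly smaller unless $\rho$ is constant almost everywhere under $mF$.

\section{Numerical Examples}\label{sec:examples}

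The numbers in this section come from closed forms and one-dimensional quadrature.

\medskip\noindent\textbf{Example 1.}
For the uniform target, $G(t)=1-t$ and $\tau_c=1/3$. The equations \eqref{eq:t} become
\[
t_2-t_1=t_1^2+t_1t_2+t_2^2,\qquad t_1+2t_2=6\tau.
\]
For $\gamma\to0$ and $0<\tau<1/3$, the limit law is therefore uniform on $[-t_2,-t_1]\cup[t_1,t_2]$, with
\[
t_1=\sqrt{(1-2\tau)(1+6\tau)}-1,\qquad t_2=3\tau-t_1/2.
\]
Consider a second-order model in the active factors with constant weight $w$. This covers linear regression, and any GLM whose coefficients other than the intercept are zero. The limiting efficiency relative to the target is the ratio of the variances of $x$ for a linear coefficient, and of $x^2$ for a pure quadratic coefficient. The first ratio is $t_2-t_1$, which behaves like $12\tau^2$ as $\tau\to0$. Table~\ref{tab:eff} shows that the loss for curvature is much larger.

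\begin{table}[ht]
\centering
\caption{Limit Law and Efficiency Relative to the Uniform Target}\label{tab:eff}
\begin{tabular}{lcccccc}
\hline
$\tau$ & 0.10 & 0.15 & 0.20 & 0.25 & 0.30 & $>1/3$\\
\hline
$t_1$ & 0.131 & 0.153 & 0.149 & 0.118 & 0.058 & 0\\
$t_2$ & 0.234 & 0.373 & 0.526 & 0.691 & 0.871 & 1\\
Linear coefficient & 0.103 & 0.220 & 0.377 & 0.573 & 0.813 & 1\\
Quadratic coefficient & 0.001 & 0.013 & 0.062 & 0.208 & 0.562 & 1\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Example 2.}
Take $\gamma=1$, as in \citet{LD}. For $t\in[0,1]$, the uniform target has $m(t)=1+t/2-t^2/4$, and the arcsine target has $m(t)\le1+t/2-t^2/(2\pi)$. The inequality $\log y\ge2(y-1)/(y+1)$ for $y\ge1$ gives, respectively,
\[
\frac{C(t)}t\ge\frac{4+2t}{8+6t-t^2}\ge0.46,\qquad\frac{C(t)}t\ge\frac{2\pi+2t}{4\pi+3\pi t-t^2}\ge0.39.
\]
We use these values for $c$. Since $z\le\tau/(2c)$, condition \eqref{eq:cond} holds for all $0<\tau\le0.21$ provided that
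\[
\log m(1)-\log\Big(1+\frac{0.21}{2c}\Big)>\frac{0.21\log(2/m(1))}{32c^2}.
\]
With $m(1)=5/4$ this reads $0.0175>0.0146$. With $m(1)=1+1/\pi$ it reads $0.0379>0.0180$. Theorem~\ref{thm:main}(iii) thus applies up to $n\approx1.23^d$. The bases in Theorem~\ref{thm:cutoff} are $e^\lambda\approx1.274$ for the uniform target and $e^\lambda\approx1.32$ for the arcsine target.

The loss already occurs at moderate sizes. Take $d=100$, $n=256$, the uniform target and a first-order model with constant weight. By Corollary~\ref{cor:eff}(b), every minimum discrepancy design has A-efficiency below $0.14$, while the target has $101/301\approx0.34$. The examples of \citet{LD} have $d\le7$, with run sizes well above these thresholds.

\medskip\noindent\textbf{Example 3.}
After a reflection, the $L_2$ star discrepancy corresponds to $k(x,z)=\min(x,z)$ and the uniform distribution on $[0,1]$. Here $m(x)=x-x^2/2$, $\kappa=1/3$, $x_0=0$ and $\rho(x)=-\log(1-x/2)$. Since $\rho$ is Lipschitz, Theorem~\ref{thm:cutoff} applies with
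\[
\lambda=-3\int_0^1\Big(x-\frac{x^2}2\Big)\log\Big(1-\frac x2\Big)\dif x=\frac{13}{12}-\log2.
\]
For equally weighted points and every $\eps\in(0,1)$, we conclude that
\[
n(\eps,d)=\big(e^{13/12}/2\big)^{d+O(\sqrt d)},\qquad e^{13/12}/2\approx1.477.
\]

\section{Discussion}\label{sec:discussion}

We have determined when minimizing the discrepancy gives a pilot design with the efficiency of its target. For subexponential run sizes, the weight should stay below $\log n/(\tau_cd)$ by a fixed proportion. This limit is $3\log n/d$ for the uniform target and $\pi^2\log n/(4d)$ for the arcsine target. With such a weight, every exchange-optimal design recovers the target on almost all low-dimensional projections. With a weight above the limit by a fixed proportion, none does. The loss comes from optimizing the criterion, and the results imply no such loss for scrambled Sobol or Latin hypercube designs.

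Several cases remain open. First, the boundary case $\tau=\tau_c$ is not covered.

Second, for fixed $\gamma$ we have the exact threshold for the discrepancy but only bounds on the threshold for recovery. By \eqref{eq:run}, recovery is impossible when $\tau<F(C)$. Global minimizers do recover the target when $n/(1+\gamma\E|X|)^d\to\infty$, because comparison with a random design then gives $D\to0$. For $\gamma=1$ and the uniform target, this leaves the range from about $1.26^d$ to $1.5^d$.

Third, for models in which all $d$ factors are active we have proved only an upper bound on the efficiency.

Finally, uniform designs are often optimized within the class of Latin hypercubes. That restriction fixes the one-dimensional margins, and it would be useful to know whether it also protects the higher-dimensional projections.

\section*{Appendix}

\noindent\emph{Proof of Lemma~\ref{lem:indep}.}
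Arguments of this kind are standard; compare \citet{BC}. For any function $f$ with $|f|\le1$, a suitable choice of signs gives
\[
\frac1d\sum_j\big|\xi\big(f\,[\psi(x_j)-Q(\psi)]\big)\big|=\xi(fZ)\le\xi(|Z|).
\]
Let $\psi_1,\ldots,\psi_s$ be Lipschitz and bounded by $1$. Apply the display with $f=\prod_{i<s}\psi_i(x_{j_i})$ and with $\psi$ a multiple of $\psi_s-\psi_s(0)$. By induction on $s$, the average of
\[
\Big|\xi\Big(\prod_i\psi_i(x_{j_i})\Big)-\prod_iQ(\psi_i)\Big|
\]
over all $(j_1,\ldots,j_s)$ tends to zero. Tuples with a repeated index form a vanishing fraction. Linear combinations of such products are dense among continuous functions. \qed

\medskip\noindent\emph{Proof of Lemma~\ref{lem:S}.}
In the limiting case $\gamma=0$, the supremum is attained at $\phi_Q=\int B(\cdot,z)\dif Q(z)$, and (b) holds because $S$ is quadratic.

Let $\gamma>0$. Maximize $2Q(\log f)-\|f\|^2$ over the nonnegative $f$ in the Hilbert space of $k$. This functional is strictly concave and tends to $-\infty$ as $\|f\|\to\infty$. Weak convergence in the space implies uniform convergence, so there is a unique maximizer $f$.

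Perturbing in the direction $k(x,\cdot)$ and using monotone convergence gives
\[
f(x)\ge Q(k(x,\cdot)/f)\ge Q(1/f)>0.
\]
The constraint $f\ge0$ is therefore inactive, and
\begin{equation}\label{eq:sink}
f(x)=\int\frac{k(x,z)}{f(z)}\dif Q(z),\qquad\|f\|=\|Q/f\|=1.
\end{equation}
Here $Q/f$ is the measure with density $1/f$ with respect to $Q$. In particular, $f$ is Lipschitz. Optimizing over scalar multiples shows that $f$ also maximizes $Q(\log f)-\log\|f\|$. Hence $\phi_Q=\gamma^{-1}\log(f/f(0))$ attains the supremum, and $\gamma S(Q)=2Q(\log f)$.

For $Q_\eps=(1-\eps)Q+\eps Q'$ and any positive $\tilde f$ in the space, Jensen's inequality gives
\[
Q_\eps(\log\tilde f)-Q_\eps(\log f)\le\log Q_\eps(\tilde f/f)\le\log\|\tilde f\|+\log\|Q_\eps/f\|.
\]
By \eqref{eq:sink}, $\|Q_\eps/f\|^2=1+2\eps(Q'-Q)(1)+O(\eps^2)=1+O(\eps^2)$. This proves (b).

In both cases, (a) holds because the smooth function $\theta\mapsto2Q(\phi_Q+\theta\psi)-N(\phi_Q+\theta\psi)$ is maximal at zero.

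For (c), let $\nu_d$ be $Q^{\otimes d}$ conditioned on the event that $P_{\vy}(A)$, $P_{\vy}(C)$ and $P_{\vy}(\phi_Q)$ are within $d^{-1/4}$ of their means. This event has probability tending to one. If $\gamma\to0$, then for large $d$,
\[
\|\nu_d\|^2\le4\|Q^{\otimes d}\|^2=4(1+\gamma S(Q))^d,
\]
and the factor $4$ can be replaced by $1+o(1)$. If $\gamma$ is fixed, then $\nu_d\le e^{dQ(\log f)+o(d)}(Q/f)^{\otimes d}$, and the bound follows from \eqref{eq:sink}. \qed

\medskip\noindent\emph{Proof of Lemma~\ref{lem:program}.}
Here $\gamma$ denotes the limiting weight, and formulas at $\gamma=0$ are read as limits. In both cases $\tau<F(C)<C(1)$, so $F$ is infeasible. In case (iii) this holds because \eqref{eq:cond} forces $z<A(1)$, which means $\tau<c\,\E|X|$.

On the compact convex set $\{Q:Q(C)\le\tau\}$, consider the concave upper semicontinuous functional
\[
\Psi(Q)=\min\{Q(A),\,2Q(A)-S(Q)\}.
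\]
Let $a$ be its maximum. By concavity there is a symmetric maximizer.

\smallskip\noindent\emph{1. Every maximizer has $Q(A)\le S(Q)$.}
On $(0,1)$ put $r=A'/(A+C)'=G(1+\gamma t)/(2m)$. Then $r(0)=1/2$. Using $m\le1+\gamma t$ and $G'<-1/2$, we find
\[
(\log r)'=\frac{G'}G+\frac\gamma{1+\gamma t}-\frac{\gamma G}{2m}\le\frac{G'+G(1-G/2)}G<0.
\]
Since $A'/C'=r/(1-r)$, the function $A$ is a strictly increasing, strictly concave function of $C$.

Suppose that a maximizer has $Q(A)>S(Q)$. Along any segment starting at $Q$, the functional $\Psi$ then agrees initially with the integral of $A$. So $Q$ maximizes $Q(A)$ subject only to $Q(C)\le\tau$. By Jensen's inequality, $Q$ is concentrated on $\{-t,t\}$, where $C(t)=\tau$. The test function $\phi=\gamma^{-1}\log(1+\gamma\min\{|x|,t\}/2)$ has $N(\phi)=\phi(t)$. Thus $S(Q)\ge\phi(t)>A(t)$, a contradiction.

\smallskip\noindent\emph{2. Existence of $Q^\circ$.}
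Let $Q$ be a symmetric maximizer and $\phi=\phi_Q$. By part~1, $2Q(A)-S(Q)=a$. By Lemma~\ref{lem:S}(b), it suffices to find $Q'$ with $Q'(C)<\tau$ and $(Q'-Q)(A-\phi)>0$. A small step from $Q$ toward $Q'$ then gives $Q^\circ$.

In case (ii), take $Q'=(1-\alpha)\delta_0+\alpha F$ with $0<\alpha<\tau/\tau_c$. Then
\[
(Q'-Q)(A-\phi)=\alpha\int(A'-\phi')^2+(1-\alpha)[S(Q)-Q(A)].
\]
This is positive because $Q\ne F$.

In case (iii), the function $f$ in \eqref{eq:sink} is even, by uniqueness. We have $e^{\gamma\phi}=\int k(\cdot,y)\dif\tilde Q(y)$, where $\tilde Q$ is the symmetric probability measure proportional to $Q/f$. So $f$ is nondecreasing in $|x|$, and $\tilde Q(|x|)\le Q(|x|)\le\tau/c$. Consequently $0\le\phi\le z$.

Equation \eqref{eq:sink} also gives $e^{-\gamma N(\phi)}=f(0)^2=Q(e^{-\gamma\phi})$. By part~1 and Hoeffding's lemma,
\[
Q(A-\phi)\le Q(\phi)-N(\phi)=Q(\phi)+\gamma^{-1}\log Q(e^{-\gamma\phi})\le\gamma z^2/8.
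\]
Take $Q'=(1-\alpha)\delta_0+\alpha\delta_1$ with $\alpha$ just below $\tau/C(1)$. By \eqref{eq:cond},
\[
Q'(A-\phi)\ge\alpha[A(1)-z]>\gamma z^2/8.
\]

\noindent\emph{3. Uniqueness.}
If a maximizer had $Q(A)>a$, a small step toward $Q^\circ$ would give $\Psi>a$. So every maximizer has $Q(A)=a$. Together with $2Q(A)-S(Q)\ge a$ and part~1, this gives $S(Q)=a$.

Given two maximizers, let $\phi$ attain the supremum in $S$ at their midpoint, which is also a maximizer. Since $S=a$ at all three points, $\phi$ attains the supremum at both endpoints. The derivative of $N$ at $\phi$ determines $Q(\psi)$ for every Lipschitz $\psi$, as in Lemma~\ref{lem:S}(a). So the endpoints coincide.

Finally, $\Psi(Q)=Q(A)$ on the feasible set of \eqref{eq:program}, and this set contains the maximizer. The maximizer is therefore the unique solution $Q_\tau$, and (a) and (b) follow.

\smallskip\noindent\emph{4. The explicit solution in case (ii).}
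For $0\le v<u\le1$, let $R$ be $(G-v)/(u-v)$ truncated to $[0,1]$. For $v=u$, let $R$ be the indicator of $\{G>u\}$. When $u=G(t_1)$ and $v=G(t_2)$, this is the function $R$ in \eqref{eq:t}.

The quantity $T(u,v)=\int R(1-G/2)$ is continuous and strictly decreasing in each argument. It satisfies $T(1,0)=\tau_c$ and $T(1,1)=0$. Choose $u_0\in(0,1)$ with $T(u_0,u_0)=\tau$. For each $u\in[u_0,1]$ there is a unique $v\in(0,u]$ with $T(u,v)=\tau$, and it depends continuously on $u$.

Along this curve, $\int R(R-G)$ is positive at $u=u_0$, where $R$ is an indicator. It is negative at $u=1$, where $R<G$ on $(0,1)$. Hence \eqref{eq:t} has a solution with $0<v<u<1$.

Take any such solution, and let $Q^*$ be the corresponding conditioned distribution. Put $\phi=\frac12\int_0^{|x|}R$ and $a^*=\frac12\int R^2$. By \eqref{eq:t},
\[
Q^*(A)=Q^*(\phi)=N(\phi)=S(Q^*)=a^*,\qquad Q^*(C)=\tau.
\]
Let $p=(1-v/2)/(u-v)>1$ and $q=v/[2(u-v)]>0$. On $[0,1]$,
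\[
(\phi-pA+qC)'=\frac12\Big[R-\frac{G-v}{u-v}\Big].
\]
This is nonpositive before $t_1$, zero between $t_1$ and $t_2$, and nonnegative after $t_2$. So $\phi-pA+qC$ is minimal on the support of $Q^*$.

It follows that $Q(\phi)-a^*\ge p[Q(A)-a^*]$ whenever $Q(C)\le\tau$. If $Q$ is feasible for \eqref{eq:program}, then
\[
Q(A)-a^*\ge S(Q)-a^*\ge2[Q(\phi)-a^*]\ge2p[Q(A)-a^*],
\]
which forces $Q(A)\le a^*$. Thus $Q^*=Q_\tau$. This also shows that $t_1$ and $t_2$ are unique. \qed

\end{document}
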